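# On Expressive Power and Invariance under Modal Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logic can define more properties than basic modal logic without telling any more models apart. We determine how much more, for fragments of monadic second-order logic (MSO) over all pointed Kripke models, including the infinitely branching ones. An MSO formula is invariant under modal equivalence iff it is equivalent to a Boolean combination of *reachability formulas*. These are built from basic modal formulas by $\land$, $\lor$, $\Diamond$ and least fixpoints. An MSO formula is axiomatizable by a set of basic modal formulas iff its negation is equivalent to a reachability formula. For formulas of the $\mu$-calculus, deciding either condition is ExpTime-complete. The proofs translate indistinguishability of classes of models into statements about single models. As an application, we show that it is ExpTime-complete to decide whether a basic modal formula, positive in a variable, always reaches its least fixpoint within $\omega$ steps.

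## 1 Introduction

Logics can be compared by the pairs of models they tell apart (distinguishing power) or by the classes of models they define (expressive power). Wang and Dechesne [18] studied the gap between the two comparisons by lifting indistinguishability from models to classes. They showed that a compact extension of a logic with the Boolean connectives cannot gain expressive power without gaining distinguishing power. They left non-compact logics, such as the $\mu$-calculus $L_\mu$, for future work.

Without compactness there is a gap. The property "some $p$-state is reachable" cannot be defined in basic modal logic ML. Yet it never separates two modally equivalent models, since it is the disjunction of the formulas $\Diamond^n p$. The similar property "there is an infinite path" does separate such models. So we ask:

> *How much expressive power can be added to basic modal logic without adding any distinguishing power?*

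We answer this for MSO, and hence for $L_\mu$, over the class of all Kripke models. What can be added is exactly the Boolean combinations of formulas given by
$$\rho ::= \theta \mid x \mid \rho\lor\rho \mid \rho\land\rho \mid \Diamond\rho \mid \mu x.\rho ,$$
where $\theta$ is an ML-formula without fixpoint variables. Up to equivalence, these Boolean combinations are also exactly the $\mu$-calculus formulas invariant under ultrafilter extensions. Although the question concerns pairs of models, the answer depends on the class indistinguishability relation $\asymp$ of [18].

Section 2 fixes the notions we use. In Section 3 we prove general invariance results for bisimulation-invariant logics with expansion laws. One consequence is that the two comparisons agree among PDL, CTL, CTL\* and $L_\mu$ over all models. Section 4 contains the characterization (Theorem 16 and Corollary 17), the complexity of the corresponding decision problems for $L_\mu$ (Theorem 21), and the application to fixpoint iteration (Theorem 22).

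*Related work.* The bisimulation-invariant fragment of first-order logic is ML, by van Benthem's theorem [1], and that of MSO is $L_\mu$ [9]. For first-order logic it makes no difference if bisimilarity is replaced by modal equivalence. For MSO it does, and to our knowledge the resulting fragment has not been described. Modally axiomatizable classes have been characterized by closure conditions [1, 17], which give neither a syntax nor an algorithm. Kurz and Venema [12] use invariance under modal equivalence, together with compactness, in a Lindström theorem.

Otto [15] showed how to decide whether a $\mu$-calculus formula is equivalent to a *single* ML-formula, and whether a modal fixpoint iteration has a *finite* bound. Jung and Kołodziejski [10] proved that ML-separability of $\mu$-calculus formulas is ExpTime-complete. Bojańczyk and Place [2] characterized the regular languages of binary trees that are Boolean combinations of open sets. Our question does not arise in their setting, because a binary tree is determined by its finite prefixes.

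The grammar above is the continuous fragment of Fontaine [7], with parameters restricted to ML. Continuous formulas are constructive: they reach their least fixpoint in $\omega$ steps. The converse fails, and Fontaine and Venema [8] point out that the relation between the two notions is not well understood. Niwiński, Parys and Skrzypczak [14] decide, for a class of fixpoint systems, whether the closure ordinal is below $\omega^2$. Theorem 22 treats the threshold $\omega$ for basic modal formulas.

## 2 Preliminaries

A *model* is a pointed Kripke model of any cardinality, with one relation, over a finite set $P$ of proposition letters. Its *label* is the set of letters true at its point. The *successors* of $(M,s)$ are the models $(M,t)$ with an edge from $s$ to $t$.

A *property* is a class of models closed under bisimilarity. We identify formulas with the classes they define. A *logic* is a collection of properties that contains $\top$ and the letters and is closed under the Boolean connectives. It is *small* if its formulas form a set.

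### 2.1 Class Indistinguishability

The following notation is from [18].

- $M\equiv_L N$ means that $M$ and $N$ satisfy the same $L$-formulas.
- A formula *separates* two classes if it is true throughout one and false throughout the other. We write $\mathcal C\asymp_L\mathcal D$ if no $L$-formula separates $\mathcal C$ and $\mathcal D$.
- $L_1\preccurlyeq^\kappa_d L_2$ means that any two sets of at most $\kappa$ models that are separated by $L_1$ are separated by $L_2$. For $\kappa=1$ we write $L_1\preccurlyeq_d L_2$.
- $L_1\preccurlyeq_e L_2$ means that every $L_1$-formula is equivalent to an $L_2$-formula.

A class is *$L$-invariant* if it is closed under $\equiv_L$. It is *$L$-open* if it is a union of $L$-definable classes, or equivalently, if its complement is axiomatized by $L$-formulas.

The *closure* $\mathrm{cl}_L(\mathcal C)$ consists of the models that satisfy every $L$-formula valid in $\mathcal C$. Closure commutes with finite unions, and $\varphi$ is $L$-open iff it is disjoint from $\mathrm{cl}_L(\neg\varphi)$.

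If $L$ is small, every class $\mathcal C$ has a subset that validates the same $L$-formulas: choose a counterexample to each formula not valid in $\mathcal C$. We call such a subset a *sample* of $\mathcal C$. Replacing a class by a sample affects neither $\mathrm{cl}_L$ nor $\asymp_L$.

**Definition 1.** A logic $L$ is *compositional* if it is closed under $\Diamond$ and for every $\chi\in L$ there is a set $\Gamma\subseteq L$ such that:

1. the truth of $\chi$ in a model depends only on the label and on the truth values of $\Box\gamma$ for $\gamma\in\Gamma$;
2. the conjunction of each subset of $\Gamma$ belongs to $L$.

The second condition is automatic for finite $\Gamma$. The usual expansion laws show that ML, PDL, CTL and CTL\* are compositional, where path quantifiers range over maximal paths. Infinitary modal logic $\mathrm{ML}_\infty$ is compositional too, and so is $L_\mu$, by Appendix A.

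### 2.2 Finite-State Properties

For $a\subseteq P$ and a set $\mathcal C$ of models, the model $a[\mathcal C]$ is obtained from the disjoint union of $\mathcal C$ by adding a new point with label $a$ and an edge to each old point. Up to bisimilarity, its successors are the members of $\mathcal C$.

**Definition 2.** A *typing* is a finite partition $Q$ of all models into nonempty properties, called *types*, such that:

1. models of the same type have the same label;
2. there is a function $\delta$ such that every model with label $a$ and set of successor types $W$ has type $\delta(a,W)$.

We identify a set of types with its union. A property is *finite-state* if it is a set of types of some typing.

The models $a[\mathcal C]$ show that $\delta(a,W)$ is determined for all $a\subseteq P$ and $W\subseteq Q$.

**Proposition 3.** *Let $\varphi\in L_\mu$ be in negation normal form, and let $\Gamma_\varphi$ be its Fischer–Ladner closure together with $P$. Agreement on $\Gamma_\varphi$ defines a typing $Q_\varphi$. In particular, $\varphi$ is finite-state.*

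*Proof.* This is standard; see Appendix A. ∎

## 3 Invariance without Compactness

The general results all come from the following lemma. Its first part turns membership in a closure into equivalence of models. Its second part turns indistinguishability of classes into membership in a closure.

**Lemma 4.** *Let $L$ be compositional and let $\mathcal C,\mathcal D$ be sets of models.*

1. *If $N\in\mathrm{cl}_L(\mathcal C)$, then $a[\mathcal C]\equiv_L a[\mathcal C\cup\{N\}]$.*
2. *If $\mathcal C\asymp_L\mathcal D$, then $a[\mathcal C]\in\mathrm{cl}_L(\{a[\mathcal C\cup\{N\}]\mid N\in\mathcal D\})$.*

*Proof.* For (1), the two models have the same label and agree on $\Box\gamma$ for every $\gamma\in L$.

For (2), suppose $\chi\in L$ holds in $a[\mathcal C\cup\{N\}]$ for all $N\in\mathcal D$. Take $\Gamma$ for $\chi$ as in Definition 1, and let $\psi$ be the conjunction of the members of $\Gamma$ valid in $\mathcal C$. As $\psi$ does not separate $\mathcal C$ and $\mathcal D$, some $N\in\mathcal D$ satisfies it. Then $a[\mathcal C]$ and $a[\mathcal C\cup\{N\}]$ agree on $\Box\gamma$ for all $\gamma\in\Gamma$. Hence $a[\mathcal C]\vDash\chi$. ∎

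Using the two parts in succession collapses the hierarchy $\preccurlyeq_d^\kappa$.

**Theorem 5.** *Let $L_1$ be a logic closed under $\Diamond$, let $L_2$ be compositional, and suppose $L_1\preccurlyeq_d L_2$. Then $L_1\preccurlyeq_d^\kappa L_2$ for every cardinal $\kappa$. If $L_2$ is small, then $L_1\preccurlyeq_e L_2$.*

*Proof.* Let $\varphi\in L_1$ be true throughout the set $\mathcal C$ and false throughout the set $\mathcal D$, and suppose $\mathcal C\asymp_{L_2}\mathcal D$. Fix a label $a$ and put $\mathcal E=\{a[\mathcal C\cup\{N\}]\mid N\in\mathcal D\}$. By Lemma 4(2), $a[\mathcal C]\in\mathrm{cl}_{L_2}(\mathcal E)$. So by Lemma 4(1),
$$a[\mathcal E]\ \equiv_{L_2}\ a[\mathcal E\cup\{a[\mathcal C]\}].$$
The $L_1$-formula $\Diamond\Box\varphi$ is false on the left and true on the right, which contradicts $L_1\preccurlyeq_d L_2$.

If $L_2$ is small, apply this to $L_2$-samples of $\varphi$ and $\neg\varphi$. An $L_2$-formula that separates the samples defines $\varphi$ or $\neg\varphi$. ∎

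**Remark 6.** Thus $\preccurlyeq_d$ and $\preccurlyeq_e$ agree among ML, PDL, CTL, CTL\* and $L_\mu$. Smallness is needed: $L_\mu\preccurlyeq_d\mathrm{ML}_\infty$, but $\mathrm{ML}_\infty$ cannot define well-foundedness. Infinite branching is needed as well, since ML and $\mathrm{ML}_\infty$ are equally distinguishing on image-finite models. Both examples are discussed in [18].

By Theorem 5, a proper extension of a small compositional logic $L$ with the same distinguishing power cannot be closed under $\Diamond$. To describe such extensions we look at one property at a time. For the rest of this section, fix a small compositional logic $L$ and a typing $Q$.

**Definition 7.** For types $q,r$, write $q\to_L r$ if $q$ meets $\mathrm{cl}_L(r)$. Let $\le_L$ be the reflexive transitive closure of $\to_L$, and let ${\uparrow}$ and ${\downarrow}$ denote upward and downward closure under $\le_L$.

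For relations $R,S$ on $Q$, let $R\star S$ consist of all pairs $(\delta(a,W),\delta(a,W'))$ such that:

- for each $q\in W$ there is $q'\in W'$ with $q\,R\,q'$;
- for each $q'\in W'$ there is $q\in W$ with $q\,S\,q'$.

These two clauses are those of the lifting $\sim^{\mathcal C}_A$ of [18], with a different relation in each direction.

Since closure commutes with finite unions, *a set of types is $L$-open iff it is upward closed under $\le_L$*.

**Lemma 8.** *Let $a\subseteq P$ and $W\subseteq Q$.*

1. *The types $\delta(a,W)$ and $\delta(a,{\downarrow}W)$ are joined by a finite sequence of types in which consecutive types contain $L$-equivalent models.*
2. *If $r\in W$ and $r\asymp_L q$, then $\delta(a,W)\to_L\delta(a,W\cup\{q\})$.*
3. *The relation ${\le_L}\star{\asymp_L}$ is contained in $\le_L$.*

*Proof.* Let $\mathcal C$ be the union of samples of the types in $W$. Then $a[\mathcal C]$ has type $\delta(a,W)$.

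For (1), suppose $q\to_L r$ with $r\in W$, and choose $N\in q\cap\mathrm{cl}_L(r)$. Then $N\in\mathrm{cl}_L(\mathcal C)$. By Lemma 4(1), $\delta(a,W)$ and $\delta(a,W\cup\{q\})$ contain equivalent models. Finitely many additions of this kind lead from $W$ to ${\downarrow}W$.

For (2), let $\mathcal D$ be a sample of $q$. Then $\mathcal C\asymp_L\mathcal D$, and every $a[\mathcal C\cup\{N\}]$ with $N\in\mathcal D$ has type $\delta(a,W\cup\{q\})$. Apply Lemma 4(2).

For (3), let $W,W'$ satisfy the two clauses of Definition 7 for $\le_L$ and $\asymp_L$. By the second clause we can use (2) to add the members of $W'$ to $W$ one at a time. By the first clause, ${\downarrow}(W\cup W')={\downarrow}W'$. Types containing equivalent models are related by $\to_L$ in both directions, so with (1) we get
$$\delta(a,W)\le_L\delta(a,W\cup W')\le_L\delta(a,{\downarrow}W')\le_L\delta(a,W').\qquad ∎$$

**Theorem 9.** *Let $L$ be small and compositional, and let $\varphi$ be a set of types. The following are equivalent:*

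1. *$\varphi$ is $L$-invariant.*
2. *For all $a$, $W$, $r\in W$ and $q\le_L r$, the property $\varphi$ has the same truth value on $\delta(a,W)$ and $\delta(a,W\cup\{q\})$.*
3. *$\varphi$ is a Boolean combination of letters and the properties $\Diamond{\uparrow}q$ for $q\in Q$.*

*Proof.* Assume (1). By Lemma 8(1), the value of $\varphi$ on $\delta(a,W)$ depends only on $a$ and ${\downarrow}W$. This gives (2).

Assume (2). Then $\varphi$ has the same value on $\delta(a,W)$ and $\delta(a,{\downarrow}W)$. A model with successor types $W$ satisfies $\Diamond{\uparrow}q$ iff $q\in{\downarrow}W$. So the letters and these finitely many properties determine $\varphi$, which gives (3).

Finally, ${\uparrow}q$ is $L$-open, and $\Diamond$ distributes over unions. So $\Diamond{\uparrow}q$ is $L$-open and hence $L$-invariant. Thus (3) implies (1). ∎

We also recover, for finite-state properties, a familiar consequence of compactness.

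**Corollary 10.** *Let $L$ be small and compositional. If a finite-state property $\varphi$ and its complement are both axiomatizable in $L$, then $\varphi$ is defined by a single $L$-formula.*

*Proof.* Take a typing $Q$ for $\varphi$. Each connected component $K$ of the graph $(Q,\asymp_L)$ is defined by $\bigvee_{q\in K}\bigwedge_{r\notin K}\theta_{q,r}$, where $\theta_{q,r}\in L$ is true on $q$ and false on $r$.

Both $\varphi$ and $\neg\varphi$ are upward closed. By Lemma 8(2), the value of $\varphi$ on $\delta(a,W)$ is therefore unchanged when $W$ is enlarged to the union of the components it meets. So $\varphi$ is a Boolean combination of letters and the formulas $\Diamond K$. ∎

*Discussion.* Theorem 5 needs neither compactness nor an inclusion between the two logics, both of which are assumed in [18]. In return, it needs the modality and the freedom to form the models $a[\mathcal C]$. Lemma 4 has a counterpart in general topology, where the topology of the hyperspace of a uniform space determines the proximity of the space [16]. Here $\asymp_L$ plays the role of the proximity.

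Theorem 9 reduces invariance to openness. It does not yet give a syntax, because it does not say what the open sets of types look like. We now settle this for ML.

## 4 Application: Modal Equivalence and the $\mu$-Calculus

From now on $L=\mathrm{ML}$, and we drop the subscript from $\mathrm{cl}$, $\asymp$, $\to$ and $\le$. The words *open* and *invariant* refer to ML.

### 4.1 Standard Results

We write $\sim_n$ for $n$-bisimilarity and $\mathfrak{ue}(M)$ for the ultrafilter extension of $M$, pointed at the principal ultrafilter. A model is *m-saturated* if, at each of its states, every set of ML-formulas that is finitely satisfiable among the successors is satisfied by one successor.

**Theorem 11** (see [1])**.**

1. *The relation $\sim_n$ has finitely many classes, each definable in ML, and it preserves the formulas of modal depth at most $n$.*
2. *The model $\mathfrak{ue}(M)$ is m-saturated and modally equivalent to $M$. Every model also has an m-saturated elementary extension.*
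3. *Modally equivalent m-saturated models are bisimilar.*

By (1), $\mathcal C\asymp\mathcal D$ iff for every $n$ the two classes have $n$-bisimilar members. Likewise, $M\in\mathrm{cl}(\mathcal C)$ iff for every $n$ some member of $\mathcal C$ is $n$-bisimilar to $M$. The *interior* $\mathrm{int}(V)$ is the complement of $\mathrm{cl}(\neg V)$. So $M\in\mathrm{int}(V)$ iff for some $n$ the $\sim_n$-class of $M$ is contained in $V$.

**Theorem 12.**

1. *An MSO formula in one free first-order variable is bisimulation-invariant iff it is equivalent to an $L_\mu$-formula* [9].
2. *Every satisfiable $L_\mu$-formula has a finite model* [11].
3. *Satisfiability for $L_\mu$ is ExpTime-hard* [6]. *It is decidable in time $2^{n^{O(1)}}$, where $n$ is the size of the closure of the formula* [5, 3].

*Statements (2) and (3) also hold with several accessibility relations.*

### 4.2 Reachability Formulas

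**Definition 13.** A *reachability formula* is a formula without free fixpoint variables generated by
$$\rho ::= \theta \mid x \mid \rho\lor\rho \mid \rho\land\rho \mid \Diamond\rho \mid \mu x.\rho ,$$
where $\theta$ ranges over the ML-formulas in the letters $P$.

So $\Box$ and $\neg$ occur only inside the formulas $\theta$. By Bekić's principle, if a finite system of equations has its right-hand sides in this grammar, then each component of its least solution is a reachability formula.

**Lemma 14.** *Every reachability formula is open.*

*Proof.* By induction, each formula of the grammar commutes with unions of increasing $\omega$-chains in its variables (cf. [7]). So $\mu x.\rho$ is the union of its finite approximants. Open properties include the ML-formulas and are closed under $\land$, $\Diamond$ and arbitrary unions. A second induction therefore shows that each formula defines an open property whenever its free variables are interpreted by open properties. ∎

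The next lemma gives the converse for finite-state properties. An open property is a disjunction of ML-formulas in which boxes may be nested to unbounded depth. The lemma shows that finitely many ML-formulas suffice, and that everything else can be expressed by recursion through diamonds. We state it for an arbitrary preorder, because the decision procedure will use it again.

**Lemma 15.** *Let $Q$ be a typing, and let $\sqsubseteq$ be a preorder on $Q$ that contains ${\sqsubseteq}\star{\asymp}$. For every $V\subseteq Q$ that is upward closed under $\sqsubseteq$, there is a reachability formula $\rho_V$ with*
$$\mathrm{int}(V)\subseteq\rho_V\subseteq V.$$

*Proof.* In this proof an *upset* is a set of types that is upward closed under $\sqsubseteq$. As $Q$ is finite, there is a number $d$ such that any two types containing $d$-bisimilar models are related by $\asymp$. Fix an ML-formula for each $\sim_{d+1}$-class, and let $\sigma_M$ be the one that holds in $M$.

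A *rule* for an upset $V$ is a pair $(\sigma,E)$, where $\sigma$ is one of these formulas and $E$ is a set of upsets, such that
$$\sigma\land\bigwedge_{U\in E}\Diamond U\ \subseteq\ V .$$
There are finitely many rules. Take one variable $x_V$ for each upset, and let $(\rho_V)_V$ be the least solution of the system
$$x_V=\bigvee_{(\sigma,E)\text{ a rule for }V}\Big(\sigma\land\bigwedge_{U\in E}\Diamond x_U\Big).$$
In every Kripke model, interpreting each $x_V$ by $V$ gives a prefixed point of the system. Hence $\rho_V\subseteq V$.

For the other inclusion we prove the following claim by induction on $n\ge d+1$:

> for all models $M$ and upsets $V$, if the $\sim_n$-class of $M$ is contained in $V$, then $M\vDash\rho_V$.

For $n=d+1$, the hypothesis says that $(\sigma_M,\emptyset)$ is a rule for $V$.

Assume the claim for $n$, and suppose the $\sim_{n+1}$-class of $M$ is contained in $V$. Let $a$ be the label of $M$ and $\mathcal S$ its set of successors. For $N\in\mathcal S$, let $U_N$ be the upset generated by the types of the models $n$-bisimilar to $N$. By the induction hypothesis, $N\vDash\rho_{U_N}$. So it suffices to show that $(\sigma_M,\{U_N\mid N\in\mathcal S\})$ is a rule for $V$.

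Let $M'$ satisfy $\sigma_M$ and every $\Diamond U_N$. Then $M'$ has label $a$. Let $W'$ be its set of successor types. For each $N\in\mathcal S$ the set $W'$ meets $U_N$. So we can choose a model $N^\circ\sim_n N$ whose type lies $\sqsubseteq$-below a member of $W'$. Let $W$ be the set of types of the chosen models. We have:

- $\delta(a,W)\in V$, because $a[\{N^\circ\mid N\in\mathcal S\}]\sim_{n+1}M$.
- Each member of $W$ lies $\sqsubseteq$-below a member of $W'$, by the choice of the models $N^\circ$.
- Each member of $W'$ is $\asymp$-related to a member of $W$. Indeed, $M'\sim_{d+1}M$, so each successor of $M'$ is $d$-bisimilar to some $N\in\mathcal S$, and hence to $N^\circ$.

By the last two items, the pair $(\delta(a,W),\delta(a,W'))$ belongs to ${\sqsubseteq}\star{\asymp}$. So $\delta(a,W)\sqsubseteq\delta(a,W')$. Since $V$ is an upset, it contains $\delta(a,W')$, which is the type of $M'$. ∎

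**Theorem 16 (Characterization).** *Let $\varphi$ be a finite-state property, for instance an $L_\mu$-formula. Then $\varphi$ is open iff it is defined by a reachability formula. Moreover, the following are equivalent:*

1. *$\varphi$ is invariant under modal equivalence.*
2. *For every model $M$: $M\vDash\varphi$ iff $\mathfrak{ue}(M)\vDash\varphi$.*
3. *$\varphi$ is invariant under elementary equivalence of pointed models.*
4. *$\varphi$ is defined by a Boolean combination of reachability formulas.*

*Proof.* Take a typing for $\varphi$. By Lemma 8(3), Lemma 15 applies to $\le$. An open set $V$ of types is upward closed and equal to its interior, so $V=\rho_V$. Together with Lemma 14, this proves the first statement.

In particular, each $\Diamond{\uparrow}q$ is defined by a reachability formula. So (1) implies (4) by Theorem 9, and (4) implies (1) by Lemma 14.

Clearly (1) implies (2) and (3). Conversely, two modally equivalent models have bisimilar ultrafilter extensions, and also bisimilar elementary extensions, by Theorem 11. As $\varphi$ is closed under bisimilarity, each of (2) and (3) implies (1). ∎

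We can now answer the question of the introduction.

**Corollary 17.** *Let $\varphi$ be an MSO formula in one free first-order variable. Over the class of all models:*

1. *$\varphi$ is invariant under modal equivalence iff it is equivalent to a Boolean combination of reachability formulas.*
2. *$\varphi$ is axiomatizable by a set of ML-formulas iff $\neg\varphi$ is equivalent to a reachability formula.*

*Hence the Boolean combinations of reachability formulas form the most expressive fragment of MSO with the distinguishing power of ML.*

*Proof.* In both statements, either side implies that $\varphi$ is bisimulation-invariant. Then $\varphi$ is finite-state by Theorem 12(1) and Proposition 3, and Theorem 16 applies. ∎

**Example 18.** Let $\mathcal P$ be the set of finite paths and $O$ the one-state loop, all with empty labels. As observed in [18], $O\in\mathrm{cl}(\mathcal P)$. By Lemma 4(1), $\emptyset[\mathcal P]\equiv_{\mathrm{ML}}\emptyset[\mathcal P\cup\{O\}]$. So neither $\nu x.\Diamond x$ nor its negation $\mu x.\Box x$ is invariant.

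The property $\bigvee_n\Box^n\bot$ is open. It agrees with $\mu x.\Box x$ on finite models but not on $\emptyset[\mathcal P]$. By Theorem 12(2), it is not definable in $L_\mu$. So the finite-state hypothesis in Theorem 16 cannot be dropped.

### 4.3 Deciding Invariance

In the decision problems, $P$ is the set of letters of the input formula $\varphi\in L_\mu$. Additional letters do not change the answers, since they can be made false everywhere. We work with the typing $Q_\varphi$.

By Theorem 9, the task is to compute $\le$. The difficulty is that the witnesses for $q\to r$ may all be infinitely branching. For example, a well-founded model in the closure of the ill-founded models has paths of unbounded length. We show that finite witnesses suffice once we close under $\star$.

Write $q\to_{\mathrm{fin}} r$ if some *finite* model of type $q$ lies in $\mathrm{cl}(r)$.

**Proposition 19.** *On $Q_\varphi$, the relation $\le$ is the least preorder $\sqsubseteq$ that contains both $\to_{\mathrm{fin}}$ and ${\sqsubseteq}\star{\asymp}$.*

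*Proof.* The least such preorder $\sqsubseteq$ exists because $\star$ is monotone. By Lemma 8(3), it is contained in $\le$.

Conversely, fix $q$ and let $V=\{r\mid q\sqsubseteq r\}$. Lemma 15 gives $\mathrm{int}(V)\subseteq\rho_V\subseteq V$. Since $V$ is closed under $\to_{\mathrm{fin}}$, no finite model in $V$ lies in the closure of a type outside $V$. So every finite model in $V$ belongs to $\mathrm{int}(V)$.

Thus the $L_\mu$-formula $V\land\neg\rho_V$ has no finite model, and by Theorem 12(2) it has no model. So $V=\rho_V$ is open, and hence upward closed under $\le$. Therefore $q\le r$ implies $q\sqsubseteq r$. ∎

**Lemma 20.** *The following can be computed in time $2^{|\varphi|^{O(1)}}$: the set $Q_\varphi$, any given value of $\delta$, the relation $R\star S$ for given $R$ and $S$, and the relations $\asymp$ and $\to_{\mathrm{fin}}$ on $Q_\varphi$.*

*Proof.* See Appendix B. ∎

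**Theorem 21.** *Both of the following problems are ExpTime-complete. Given $\varphi\in L_\mu$:*

1. *is $\varphi$ invariant under modal equivalence?*
2. *is $\varphi$ axiomatizable by a set of ML-formulas?*

*Proof.* By Proposition 19 and Lemma 20, we can compute $\le$ by an iteration of at most $|Q_\varphi|^2$ rounds, each taking exponential time. For (2), check whether $\neg\varphi$ is upward closed.

For (1), check condition (2) of Theorem 9. It suffices to do so for sets $W$ of size at most $|\Gamma_\varphi|+1$. To see this, let $W_0\subseteq W$ consist of $r$, one witness for each $\Diamond\gamma\in\Gamma_\varphi$ that $W$ makes true, and one counterexample for each $\Box\gamma\in\Gamma_\varphi$ that $W$ makes false. By Appendix A,
$$\delta(a,W_0)=\delta(a,W)\quad\text{and}\quad\delta(a,W_0\cup\{q\})=\delta(a,W\cup\{q\}).$$
So there are only exponentially many cases to check.

For the lower bounds, let $\psi\in L_\mu$, let $p$ be a new letter, and put
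$$\varphi=\Diamond(p\land\psi)\land\Diamond(\neg p\land\nu x.\Diamond x).$$
If $\psi$ is unsatisfiable, then $\varphi$ is equivalent to $\bot$, which is invariant and axiomatizable.

Otherwise let $K\vDash p\land\psi$, and take $\mathcal P$ and $O$ from Example 18. By Lemma 4(1), the models $\emptyset[\{K\}\cup\mathcal P]$ and $\emptyset[\{K,O\}\cup\mathcal P]$ are modally equivalent. Only the second satisfies $\varphi$. So $\varphi$ is neither invariant nor axiomatizable. Hardness follows from Theorem 12(3). ∎

### 4.4 Constructive Formulas

Let $\alpha(x)$ be a basic modal formula in which the variable $x$ occurs only positively. It is *constructive* if $\mu x.\alpha$ is equivalent to $\bigvee_{n<\omega}\alpha^n(\bot)$ on all models.

A constructive formula need not be continuous in $x$, as $\Box x\land\Box\Box\bot$ shows. Nevertheless, its least fixpoint can always be defined by continuous recursion over basic modal formulas, if several variables are allowed.

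**Theorem 22.** *For a basic modal formula $\alpha(x)$ positive in $x$, the following are equivalent:*

1. *$\alpha$ is constructive.*
2. *$\mu x.\alpha$ is equivalent to a reachability formula.*
3. *$\mu x.\alpha$ is invariant under modal equivalence.*

*Deciding whether such a formula is constructive is ExpTime-complete.*

*Proof.* If (1) holds, then $\mu x.\alpha$ is open, so (2) follows from Theorem 16. By Lemma 14, (2) implies (3).

To derive (1) from (3), we use the familiar fact that positive inductions close by stage $\omega$ on saturated models. In an m-saturated model, let $U_n$ be the set defined by $\alpha^n(\bot)$, and let $U=\bigcup_nU_n$. We claim that $\beta(U)=\bigcup_n\beta(U_n)$ for each basic modal $\beta(x)$ in negation normal form that is positive in $x$.

In the induction on $\beta$, only the case of $\Box$ needs an argument. Suppose each successor of a state lies in some $\beta(U_n)$. Then no successor satisfies all the formulas $\neg\beta(\alpha^n(\bot))$. By m-saturation and monotonicity, a single $\beta(U_n)$ contains all the successors. This proves the claim.

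So $\alpha(U)=U$, and $\mu x.\alpha$ agrees with $\bigvee_n\alpha^n(\bot)$ on m-saturated models. Under (3), both properties are invariant. By Theorem 11(2), they agree on all models.

The upper bound now follows from Theorem 21. For the lower bound, see Appendix C. ∎

## 5 Conclusion and Future Work

Within MSO and over all Kripke models, the properties that add nothing to the distinguishing power of basic modal logic are the Boolean combinations of reachability formulas. Whether a $\mu$-calculus formula is equivalent to such a combination is no harder to decide than satisfiability. Class indistinguishability enters the proof twice. It tells us which successors can be added to a model without leaving an open set of types, and it bounds the modal depth of the formulas $\theta$ that are needed.

We leave three questions open. First, Theorem 16 describes the formulas that are both preserved and reflected by ultrafilter extensions; which $L_\mu$-formulas are merely preserved? Second, can the reachability formula in Theorem 22 always be taken to be $\mu x.\beta$ with $\beta$ fixpoint-free? Third, Theorem 9 applies to CTL and PDL, but Lemma 15 relies on modal depth. Is there a syntax for the $L_\mu$-formulas that are open for these logics?

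# Appendix

## A Proof of Proposition 3

Call a member of $\Gamma_\varphi$ *modal* if it has the form $\Diamond\gamma$ or $\Box\gamma$. In that case $\gamma\in\Gamma_\varphi$ as well.

Consider the evaluation game on closure formulas [3], started at a state $s$. A play stays at $s$ until it reaches a literal, a constant or a modal formula. The winner is unchanged if we stop the play there and award it to the verifier iff that formula is true at $s$. Hence:

> $(\ast)$ The label of a model and the truth values of the modal members of $\Gamma_\varphi$ determine the truth values of all members of $\Gamma_\varphi$.

This shows that $L_\mu$ is compositional.

Now let $W$ be the set of successor types of a model. A formula $\Diamond\gamma\in\Gamma_\varphi$ holds iff $\gamma$ holds on some type in $W$, and $\Box\gamma\in\Gamma_\varphi$ holds iff $\gamma$ holds on all types in $W$. By $(\ast)$, the label and $W$ determine the type of the model. The type determines the label because $P\subseteq\Gamma_\varphi$. ∎

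## B Proof of Lemma 20

The set $\Gamma_\varphi$ has $O(|\varphi|)$ members. We represent a type by its truth assignment on $\Gamma_\varphi$.

*The types and $\delta$.* We find $Q_\varphi$ by testing every assignment for satisfiability, using Theorem 12(3). For a type $r$, let $A_r$ be the set of types on which:

- $\gamma$ is true whenever $\Box\gamma\in\Gamma_\varphi$ is true on $r$;
- $\gamma$ is false whenever $\Diamond\gamma\in\Gamma_\varphi$ is false on $r$.

The *demands* of $r$ are the following sets of types:

- for each $\Diamond\gamma\in\Gamma_\varphi$ true on $r$, the set of types on which $\gamma$ is true;
- for each $\Box\gamma\in\Gamma_\varphi$ false on $r$, the set of types on which $\gamma$ is false.

By $(\ast)$, $\delta(a,W)=r$ iff $r$ has label $a$, $W\subseteq A_r$, and $W$ meets every demand of $r$.

*The operation $\star$.* Fix types $r,r'$ with the same label. Consider the pairs $(W,W')$ with $W\subseteq A_r$ and $W'\subseteq A_{r'}$ that satisfy the two clauses of Definition 7. They are closed under componentwise union, so there is a largest one. We find it by starting from $(A_r,A_{r'})$ and repeatedly deleting types that violate a clause. Then $(r,r')\in R\star S$ iff its two components meet all the demands of $r$ and $r'$ respectively.

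*The relation $\asymp$.* This is the inseparability relation decided in [10]. In our notation it is computed as follows. Let $E_n$ relate two types iff they contain $n$-bisimilar models. Then $E_0$ relates the types with the same label, and
$$E_{n+1}=E_n\star E_n .$$
For the inclusion from left to right, take the sets of successor types of two $(n+1)$-bisimilar models. For the other inclusion, choose $n$-bisimilar models for each pair in $E_n\cap(W\times W')$. Let $\mathcal C$ and $\mathcal C'$ collect the first and the second components. Then $a[\mathcal C]\sim_{n+1}a[\mathcal C']$, and these models have types $\delta(a,W)$ and $\delta(a,W')$.

The sequence $E_n$ decreases, so it becomes constant within $|Q_\varphi|^2$ steps. Its limit is $\asymp$.

*The relation $\to_{\mathrm{fin}}$.* We describe the closure of a type by locally consistent labellings. This is the usual device of dropping the acceptance condition of an automaton whose states are all satisfiable (cf. [13]).

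Introduce a letter $z_\gamma$ for each $\gamma\in\Gamma_\varphi$, and a second relation $e$. Let $\eta$ be the conjunction of:

- $\langle e\rangle\top$, and $(z_\gamma\to[e]\gamma)\land(\neg z_\gamma\to[e]\neg\gamma)$ for each $\gamma\in\Gamma_\varphi$;
- $z_p\leftrightarrow p$ for each $p\in P$;
- $z_{\Diamond\gamma}\leftrightarrow\Diamond z_\gamma$ and $z_{\Box\gamma}\leftrightarrow\Box z_\gamma$ for the modal members of $\Gamma_\varphi$.

Let $z_r$ be the conjunction of literals saying that the letters $z_\gamma$ spell out the type $r$, and put
$$\chi_{q,r}=q\land z_r\land\nu y.(\eta\land\Box y).$$
The closure of this formula has size polynomial in $|\varphi|$. By Theorem 12(3), it suffices to show that $q\to_{\mathrm{fin}}r$ iff $\chi_{q,r}$ is satisfiable.

Suppose $\chi_{q,r}$ is satisfiable, and take a finite model of it. Let $M$ be the part reachable from the point along the original relation. As a model over $P$, it has type $q$. By the first group of conjuncts of $\eta$, the letters $z_\gamma$ at each state $s$ of $M$ spell out a type $f(s)$. By the other two groups and $(\ast)$,
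$$f(s)=\delta\big(a_s,\{f(t)\mid t\text{ a successor of }s\}\big),$$
where $a_s$ is the label of $s$.

By induction on $n$, each $(M,s)$ is $n$-bisimilar to a model of type $f(s)$. For $n=0$, any model of type $f(s)$ will do. For the step, take $a_s[\mathcal C]$, where $\mathcal C$ consists of the models already found for the successors of $s$. Since $f$ sends the point of $M$ to $r$, we get $M\in\mathrm{cl}(r)$.

Conversely, let $(M,s_0)$ be a finite model of type $q$ in $\mathrm{cl}(r)$. We build a model $M'$ whose states are the pairs $(s,u)$ with $u\in Q_\varphi$ and $(M,s)\in\mathrm{cl}(u)$. The state $(s,u)$ has label $a_s$.

To define its successors, choose for each $n$ a model $N_n$ of type $u$ with $N_n\sim_{n+1}(M,s)$. Let $Z_n$ be the set of pairs $(t,v)$ such that $t$ is a successor of $s$ and $(M,t)$ is $n$-bisimilar to a successor of $N_n$ of type $v$. As $M$ is finite, some set $Z$ equals $Z_n$ for infinitely many $n$. Every member of $Z$ is then a state of $M'$, and we let $Z$ be the set of successors of $(s,u)$.

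The first components of $Z$ are exactly the successors of $s$. So the first projection is a bisimulation, and $(M',(s_0,r))$ has type $q$. The second components of $Z$ form the set $W$ of successor types of some $N_n$, so $\delta(a_s,W)=u$.

Finally, make $z_\gamma$ true at $(s,u)$ iff $\gamma$ is true on $u$, and add an $e$-edge from $(s,u)$ to the point of a disjoint model of type $u$. The result satisfies $\chi_{q,r}$ at $(s_0,r)$. ∎

## C Proof of the Lower Bound in Theorem 22

It is ExpTime-hard to decide whether an ML-formula $\chi$ is *globally satisfiable*, that is, true at all states of some model [4]. Let $p$ be a new letter, and let $\chi^p$ be $\chi$ with its modalities relativized to $p$-states. Put
$$\alpha(x)=(p\land\neg\chi^p)\ \lor\ \Diamond(p\land x)\ \lor\ \big(\neg p\land(\Box\neg p\lor\Box(p\lor x))\big).$$

Suppose $\chi$ is not globally satisfiable. Then in any model, every $p$-state has a finite path through $p$-states to a state satisfying $p\land\neg\chi^p$. So every $p$-state enters the iteration at a finite stage. Every other state has a $p$-successor or satisfies $\Box\neg p$, so it too enters at a finite stage. Hence $\alpha$ is constructive.

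Suppose $\chi$ holds at all states of a model $K$, and make $p$ true throughout $K$. Add states $0,1,\dots,\omega$ at which $p$ is false. Give each new state an edge into $K$ and edges to all smaller new states. No state of $K$ ever enters the iteration. A new state therefore enters exactly one stage after all smaller ones are present. So the state $\omega$ satisfies $\mu x.\alpha$ but no $\alpha^n(\bot)$, and $\alpha$ is not constructive. ∎
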